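# THE PRICE OF NEVER PRUNING A WAVE-NET

Claude

*Autonomous unpublished manuscript*

A *Wave-Net* must reproduce every observation to within a threshold $\varepsilon$, and it may add wavelets but never remove them. We determine how much larger these requirements force it to be than the smallest network, of size $N$, that fits the same data in hindsight. With one input, size $O(N)$ is attainable. With two or more inputs, the best deterministic rule needs size $2^{\Theta(N)}$ in the worst case, and the best randomized rule needs $\Theta(N^2)$. For spline wavelets, with a fixed factor of slack in the threshold, the optimal deterministic ratio to $N$ is $\Theta(1)$ for one input, $\Theta(\log(1/\varepsilon))$ for two, and $\varepsilon^{-\Theta(1)}$ for three or more. The lower bounds hold for noise-free data and unlimited computation. They come from a rigidity of tensor-product wavelets along a line of data, which persists at every scale. Multiplying the scaling functions by hat functions restores size $O(N)$ in every dimension.

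## I. Introduction

Koulouris, Bakshi, and Stephanopoulos (1995) formulate learning as the construction of an increasing sequence of wavelet spaces. A space is enlarged when its best $L^\infty$ fit to the stored data exceeds a threshold. Their convergence theorem concerns a ladder that is climbed one whole scale at a time. For practical use they insert wavelets locally, expecting a much smaller network.

This raises the question of how much of that saving is available to a learner that cannot take anything back. For the Haar basis all of it is. A cube must be subdivided exactly when its outputs have range above $2\varepsilon$, so the smallest trees are nested. We show that the answer for continuous wavelets is different and depends on the number of inputs.

The closest positive results belong to tree approximation. Binev and DeVore (2004) and Binev *et al.* (2023) grow nested, near-best trees when the local errors of a fixed target can be evaluated. Veeser (2016) shows that imposing continuity on piecewise polynomials costs only a constant factor in the gradient error. Guha and Harb (2008) approximate the best $L^\infty$ wavelet representation of a stream, but their samples fill a regular grid and their coefficients may be discarded. For scattered data, Platt (1991) and Bracco *et al.* (2017) give adaptive constructions without a comparison to the smallest model.

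We make that comparison in the manner of competitive analysis, as Alon *et al.* (2009) do for irrevocable purchases in set cover. To our knowledge, neither upper nor lower bounds of this kind were known for growing wavelet networks. Our results extend constant-factor optimality to arbitrary streams of scattered data in one dimension, prove it impossible in higher dimensions, and identify what replaces it.

Section II formulates the problem, Section III states the results, and Section IV illustrates the mechanism. Section V lists what remains open. The main proofs are in the appendices.

## II. Formulation of the Growth Problem

### A. Mathematical Description

#### 1. The Wavelets

We make two assumptions on the scaling function $\phi$ and wavelet $\psi$.

**Assumption 1.** They belong to a biorthogonal pair of compactly supported wavelet systems in $L^2(\mathbb R)$. The function $\phi$ is continuous, and its integer shifts sum to $1$ and reproduce linear functions.

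**Assumption 2.** The support of $\phi$ is $[0,d]$, and the shifts $\phi(\cdot+i)$, $0\le i<d$, are linearly independent on every open subinterval of $(0,1)$.

Both hold for the continuous spline wavelets of Cohen *et al.* (1992) with square-integrable duals. They also hold for the Daubechies wavelets other than Haar; for Assumption 2 see Meyer (1991) and Huang and Sun (1999).

The input space is $X=[0,1]^k$, and we use tensor products. A closed dyadic cube $Q\subset\mathbb R^k$ of side $2^{-j}$, $j\ge0$, has *scale* $j(Q)=j$. Its concentric dilates are written $\lambda Q$, and $B(x,r)$ is a ball in the maximum norm. Fix an integer $L$ such that $Q^+=LQ$ contains the supports of all primal and dual functions indexed by $Q$.

Let $S_j$ consist of all combinations, possibly infinite, of the scaling functions of scale $j$, and let $P_j$ be the biorthogonal projection onto $S_j$. Let $\Delta_QF$ be the part of the expansion of $F$ carried by the $2^k-1$ wavelets of $Q$. It vanishes outside $Q^+$, it is zero for $F\in S_{j(Q)}$, and

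$$P_{j+1}F-P_jF=\sum_{j(Q)=j}\Delta_QF,\qquad |\Delta_QF|\le C\sup_{Q^+}|F|,\qquad |P_jF(x)|\le C\sup_{B(x,L2^{-j})}|F|. \tag{1}$$

Positive constants $C,c$ depend only on the wavelets, on $k$, and on the slack $K$ defined below.

#### 2. The Networks

A *network* $T$ is a finite set of cubes with $Q^+\cap X\ne\emptyset$ that contains all such cubes of scale $0$ and is closed under taking parents. Its model space $G(T)$ is spanned by the scaling functions of its scale-$0$ cubes and the wavelets of all its cubes. Its *size* is $|T|$. We write $F_T$ for the part of the expansion of $F$ in these functions.

Closure under parents gives the following property.

**Locality.** If no $Q\in T$ of scale $j$ has $Q^+$ meeting a set $W$, then every $g\in G(T)$ agrees on $W$ with an element of $S_j$.

**Growth Problem.** Fix $0<\varepsilon\le1/2$ and a *slack* $K\ge1$. Finitely many data $(x_t,y_t)\in X\times\mathbb R$ arrive in succession. Produce networks $T_1\subseteq T_2\subseteq\cdots$, with $T_t$ depending only on the first $t$ data, such that some $g\in G(T_t)$ has $\max_{i\le t}|y_i-g(x_i)|\le K\varepsilon$.

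The benchmark $N$ is the least size of a network having a model that fits the whole stream within $\varepsilon$ and satisfies $\sup|g|\le1$. The last condition fixes the unit of the output. We consider streams with $N<\infty$. The learner does not know $N$. For a randomized rule, the stream is fixed in advance and the expected size is measured.

The insertion rule of Koulouris *et al.* is a deterministic growth rule with $K=1$, if a wavelet of $Q$ is said to include the points of $Q^+$.

### B. What the Data Reveal about the Best Network

Fix $\kappa=3$ or $\kappa=15$. Call a cube $R$ *good* if some $g_R\in S_{j(R)}$, with $|g_R|\le1$ on $\kappa R$, fits the current data in $\kappa R$ within $\varepsilon$. Otherwise call it *bad*. Bad cubes remain bad and have bad parents. A *leaf* is a good cube that has scale $0$ or a bad parent.

Let $\mathcal R$ consist of the cubes that are at some instant bad, or are at some instant leaves with $3R\cap X\neq\emptyset$.

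**Lemma 1.** *We have $|\mathcal R|\le CN$. For $r\ge0$, at most $C2^{kr}N$ cubes $Q$ satisfy $j(Q)\le j(R)+r$ and $3Q^+\cap2R\ne\emptyset$ for some $R\in\mathcal R$.*

*Proof.* If $R$ is bad, Locality shows that $\kappa R$ meets $Q^+$ for some cube $Q$ of the same scale in the best network. Each $Q$ serves boundedly many $R$. The other members of $\mathcal R$ are children of bad cubes or are among boundedly many cubes of scale $0$. For the second claim, if $j(Q)<j(R)$, replace $R$ by its ancestor of scale $j(Q)$. Each $R$ then accounts for at most $C2^{kr}$ cubes. ∎

In particular, the leaves tile $\mathbb R^k$. Thus $O(N)$ local models always suffice, and the difficulty lies in joining them.

## III. Solution to the Growth Problem

### A. One Input

On a line, two local models can be joined at a place where their difference is nearly constant.

**Theorem 1.** *Let $k=1$ and $K>1$. There is a deterministic rule of size at most $CN$, uniformly in $\varepsilon$. If $\phi\ge0$, as for spline wavelets, this also holds for $K=1$.*

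Appendix 1 contains the proof.

### B. Can a Growing Network Stay Small with Several Inputs?

For each $\varepsilon$, consider the least size that a deterministic rule can guarantee on all streams with $N\le n$. Let $\mathrm{Det}(n)$ be its supremum over $\varepsilon$. Define $\mathrm{Rand}(n)$ in the same way for randomized rules.

**Theorem 2.** *Let $k\ge2$ and $K\ge1$. For all large $n$,*

$$2^{cn}\le \mathrm{Det}(n)\le2^{Cn},\qquad cn^2\le \mathrm{Rand}(n)\le Cn^2 .$$

*The lower bounds hold for noise-free samples of a model of size at most $n$. The quadratic lower bound also holds for independent draws from an unknown distribution.*

The lower bounds are proved in Appendix 2 and the upper bounds in Appendix 3. The deterministic upper bound is attained by adding whole scales. In this worst-case sense, deterministic local refinement can improve only the constant in the exponent. The randomized bound is attained as follows.

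**Algorithm 1**

*Step 1.* Set $n=1$.

*Step 2.* Put the networks of size at most $n$ in uniformly random order.

*Step 3.* After each observation, adjoin to the current network the first listed network that fits all data within $\varepsilon$. If there is none, double $n$ and repeat from Step 2 with the same data.

### C. Dependence on the Error Threshold

Let $\rho(\varepsilon)$ be the infimum of the ratios $\rho$ for which a deterministic rule guarantees size at most $\rho N$ on every stream. Theorem 1 bounds it for $k=1$. This quantity also separates two inputs from three.

**Theorem 3.** *For every $K\ge1$ and all small $\varepsilon$,*

$$\rho(\varepsilon)\ge c\log(1/\varepsilon)\quad(k=2),\qquad \rho(\varepsilon)\ge\varepsilon^{-c}\quad(k\ge3).$$

*The first bound holds for randomized rules as well. If $\phi$ is a B-spline, there is $K_0$, depending only on the wavelets and $k$, such that for $K\ge K_0$,*

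$$\rho(\varepsilon)\le C\log(1/\varepsilon)\quad(k=2),\qquad \rho(\varepsilon)\le C\varepsilon^{-k}\quad(k\ge3).$$

Appendices 2 and 4 contain the proof. With three inputs, the hard streams have $N=O(\log(1/\varepsilon))$ and yet force a network whose size is a power of $1/\varepsilon$.

### D. A Change of Basis Functions

For a cube $R$ with lowest corner $2^{-j}n$, define the hat function

$$\Lambda_R(x)=\prod_i(1-|2^jx_i-n_i|)_+ .$$

A *gated unit* is the product of a hat and a scaling function of the same scale. The next algorithm uses the partition-of-unity construction of Melenk and Babuška (1996), in a multilevel form similar to that of Ohtake *et al.* (2003).

**Algorithm 2**

*Step 1.* After each observation, find the bad cubes for $\kappa=3$. Write $1$ on $X$ as the sum of $2^k$ hats of scale $0$.

*Step 2.* While the hat of a bad cube occurs, replace it by its expansion in $3^k$ hats of the next scale. This gives $1=\sum w_R\Lambda_R$ on $X$, with $w_R\ge0$ and every $R$ good.

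*Step 3.* Output $g=\sum w_R\Lambda_Rg_R$, and retain all gated units used so far.

**Theorem 4.** *In every dimension, Algorithm 2 fits all data within $\varepsilon$ and uses at most $CN$ gated units in total.*

*Proof.* Since $\Lambda_R$ is supported in $3R$, the prediction at a data site is a convex combination of values within $\varepsilon$ of the output. Each product $\Lambda_Rg_R$ needs at most $(d+1)^k$ units. Every hat ever used is an initial hat or arises from a bad cube, so Lemma 1 gives the count. ∎

## IV. Examples

### A. Example 1

Let $\phi$ be the hat function, so that models are bilinear on small grid squares, and put

$$\ell(x)=x_2-x_1-\tfrac13 .$$

A bilinear function that vanishes on a segment of the line $\ell=0$ equals $\sigma\ell$ for some number $\sigma$. The line contains no grid vertex at any scale, so it passes between squares through the interiors of edges. Continuity then forces the same $\sigma$ in all these squares.

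A model that vanishes along the line therefore cannot equal $0$ near one end and $\ell$ near the other. A finite sample of such data can be fitted only by refining into a gap between samples. Any gap will do, but later observations may fill the one the learner chose. Those observations are all zero, so they do not reveal which of the other gaps will survive.

### B. Example 2

Let $\chi$ be zero up to $1/8$, one from $1/4$ on, and linear in between. The function $\chi(x_1)\ell(x)$ vanishes on the whole line and has both end behaviors. It needs only a bounded number of gated units. This is how Algorithm 2 escapes the lower bounds.

## V. Conclusions

The ban on pruning costs a constant factor with one input. For spline wavelets and deterministic rules, it costs a logarithm of the precision with two inputs and a power of the precision with more. Randomization reduces the worst-case size from exponential to quadratic in $N$, and gating reduces it to linear.

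The exact power of $\varepsilon$ and the randomized ratio remain open for $k\ge3$. Algorithm 1 is not computationally efficient. The lower bounds use data concentrated near a line and do not address uniform sampling. Wavelets without compact support, such as the Mexican hat, are not covered.

## VI. Appendices

### A. Appendix 1: Proof of Theorem 1

**Lemma 2.** *For each $\eta>0$ there is an integer $r$ with the following property. For every dyadic interval $J$ and $h\in S_{j(J)}$, some $\tilde h\in S_{j(J)+r}$ equals $0$ to the left of $J$, equals $h$ to the right of $J$, and equals $\theta h$ on $J$, where $-\eta\le\theta(x)\le1+\eta$. If $\phi\ge0$, one may take $\eta=0$.*

*Proof.* Rescale to $J=[0,1]$. If $h=0$ on $J$, Assumption 2 shows that $h\mathbf 1_{x>1}\in S_0$, and this function works.

Otherwise normalize so that $\max_J|h|=\max_Jh=1$. These functions form an equicontinuous family on $J$. Hence, for small $\alpha>0$, there is a dyadic $J'\subset J$, whose scale depends only on $\alpha$, on which $1-\alpha\le h\le1$.

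For large $r$ write $h=\sum a_i\phi(2^rx-i)$. Assumptions 1 and 2 give $|a_i-1|\le C\alpha$ for all shifts overlapping $J'$. Choose weights $s_i$ increasing from $0$ to $1$ in steps of at most $\alpha$, with $s_i=0$ for shifts reaching to the left of $J'$ and $s_i=1$ for shifts reaching to its right. This is possible with $r$ depending only on $\alpha$. Put

$$\tilde h=\sum s_ia_i\phi(2^rx-i).$$

This function equals $0$ to the left of $J'$ and $h$ to its right. At $x\in J'$ it equals $s_ih(x)+O(\alpha)$ for some $i$, which suffices for small $\alpha$. If $\phi\ge0$, the relevant $a_i$ are positive, and $0\le\tilde h\le h$ on $J'$. ∎

Take $\kappa=3$ and $\eta=(K-1)/2$. Let $I_1,\dots,I_m$ be the leaves in $[0,1]$ from left to right, with models $g_1,\dots,g_m$. Let $J_i$ be the half of the shorter of $I_i,I_{i+1}$ that contains their common endpoint, with ties broken arbitrarily. The $J_i$ have disjoint interiors, and both $g_i$ and $g_{i+1}$ fit the data in $J_i$.

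Apply Lemma 2 to $h_i=g_{i+1}-g_i$ on $J_i$, and set $g=g_1+\sum\tilde h_i$. Between these intervals, $g$ is the local model. On $J_i$ it is $(1-\theta)g_i+\theta g_{i+1}$. Its error is therefore at most $(1+2\eta)\varepsilon=K\varepsilon$.

Suppose $Q^+$ meets $X$, and every $I_i$ meeting $Q^+$ has $j(I_i)+r<j(Q)$. If $Q^+$ meets exactly $J_a,\dots,J_b$, then $g=g_a+\tilde h_a+\dots+\tilde h_b$ on $Q^+$, and all these terms lie in $S_{j(Q)}$. If it meets no $J_i$, then $g$ equals there the model of a leaf that meets $Q^+$. In both cases $\Delta_Qg=0$.

Thus $g$ is represented on $X$ by the network of cubes $Q$ for which $Q^+$ meets some $I_i$ with $j(Q)\le j(I_i)+r$. By Lemma 1, the union of these networks over all instants has size at most $CN$. ∎

### B. Appendix 2: The Lower Bounds

#### 1. Rigidity

First let $k=2$, with $\ell$ as in Example 1. For even $j$, the number $(2^j-1)/3$ is an integer. Define

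$$\Theta_{j,n}(z)=2^{-j}\bigl(z_1+n,\;z_2+n+(2^j-1)/3\bigr).$$

Composition with this map takes $S_j$ to $S_0$ and $\ell$ to $2^{-j}\ell$. The *square* $H_{j,n}$ is the image of $[0,1]^2$. The *link* $E_{j,n}$ is the image of $\{\ell=0,\ 0\le z_1\le1\}$. For $j\ge2$ and $0\le n<2^{j-1}$, both lie in $X$.

By finite dimensionality, $H_{0,0}$ and $E_{0,0}$ each contain a finite sample on which $\max|g|$ is at least $c$ times its maximum on the whole set, for all $g\in S_0$. To *present* a function on a square or link means to supply its values at the image of that sample.

**Lemma 3.** *Let $j$ be even, $g\in S_j$, $\gamma>0$, and $0\le a<b\le2^j$. Suppose $|g|\le\tau$ on $H_{j,a}$ and on $E_{j,a},\dots,E_{j,b}$, while $|g-\gamma\ell|\le\tau$ on $H_{j,b}$. Then $\tau\ge c\gamma2^{-pj}$, where $p=d^2+1$.*

*Proof.* Work at scale $0$. Let $\mathbf c_n\in\mathbb R^{d^2}$ list the coefficients of the scaling functions that are not identically zero on $H_{0,n}$.

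Suppose first that $\mathbf c_0=0$ and $g=0$ on $E_{0,0}\cup E_{0,1}$. On $[0,1]\times[1,2]$ we have $g=q(x_1)\phi(x_2-1)$, where $q$ is a combination of $d$ shifts. The line crosses this square for $2/3<x_1<1$. By Assumption 2 and continuity, $\phi$ is nonzero on an open subinterval of $(0,1/3)$. Hence $q$ vanishes on an open interval, and all its coefficients vanish. On $[1,2]^2$ we now have $g=\phi(x_1-1)\tilde q(x_2)$, and the same argument gives $\mathbf c_1=0$.

It follows that, for every $g\in S_0$, the vector $\mathbf c_1$ is a fixed linear function of $\mathbf c_0$ and of the sampled values on these two links. Translating by $(n,n)$, we obtain

$$\mathbf c_{n+1}=W\mathbf c_n+W'\mathbf e_n, \tag{2}$$

where $\mathbf e_n$ lists the sampled values on $E_{0,n}\cup E_{0,n+1}$. The function $\ell$ has the same vector $\mathbf u\ne0$ for every $n$, so (2) gives $W\mathbf u=\mathbf u$.

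Let $\Pi$ be the spectral projection onto the generalized eigenspace of $W$ for the eigenvalue $1$. Then $\|W^n\Pi\|\le Cn^{d^2-1}$ for $n\ge1$. After rescaling, the hypotheses give $\mathbf c_a=O(\tau)$, $\mathbf e_n=O(\tau)$ for $a\le n<b$, and $\mathbf c_b=\gamma2^{-j}\mathbf u+O(\tau)$. Apply $\Pi$ to (2) and iterate. The result is $\gamma2^{-j}|\mathbf u|\le C\tau(b-a)^{d^2}$. ∎

#### 2. One Gap Suffices

For $k\ge2$ put

$$U_m=\{x\in X:\ |\ell(x)|\le2^{1-m},\ \ x_i\le2^{-m}\text{ for }i\ge3\}.$$

Fix a point of $(0,1)$ at positive distance $c_0$ from $0$, $1$, and the first coordinates of the sample of $E_{0,0}$. It marks a *gap* in every link.

**Lemma 4.** *There is a constant $\gamma>0$ such that, for all $m\ge1$ and $a\in[0,1/2]$, some model of size at most $Cm$ is bounded by $1$ and equals $\gamma\ell\,\mathbf 1_{x_1>a}$ at all $x\in U_m$ with $|x_1-a|\ge c_02^{-m}$.*

*Proof.* Put $F=\ell\,\mathbf 1_{x_1>a}$, and choose $n=m+O(1)$ with $L2^{-n}<c_02^{-m}$. Let $T$ consist of the required cubes of scale $0$ and the cubes of scale below $n$ for which $Q^+$ meets both $U_m$ and $\{x_1=a\}$.

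Each such $Q^+$ lies within $C2^{-j(Q)}$ of $(a,a+\frac13,0,\dots,0)$. So there are boundedly many per scale, and $|F|\le C2^{-j(Q)}$ on them. Hence $|T|\le Cm$, and (1) gives $\sup|F_T|\le C$.

At a point $x$ as in the statement, every omitted term of scale below $n$ vanishes. Thus $F_T(x)=P_nF(x)=F(x)$. Multiply by a small constant $\gamma$. ∎

#### 3. Deterministic Rules

Let $m\ge4$ be even. If $k=2$, put $M=2^m$. If $k\ge3$, put $M=2m$ and repeat every observation in the $2^m$ planes

$$x_3=i2^{-M}\quad(0\le i<2^m),\qquad x_4=\dots=x_k=0 .$$

Let $\varepsilon\le c2^{-pM}$, with $c$ sufficiently small.

Present $0$ on the links $E_{m,n}$ for $0\le n<2^{m-1}$. Present $0$ on $H_{M,0}$ and $\gamma\ell$ on $H_{M,2^{M-1}-1}$.

Call one of these links *touched* if, in some plane, it meets $Q^+$ for a cube $Q$ of scale $m$ in the learner's network $T$. Put $c_1=1/(4L+8)$. As long as $|T|<c_12^m$ and some touched link is unfilled, *fill* it by presenting $0$ on all links of scale $M$ inside it.

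A cube touches at most $L+2$ links, so fewer than $2^{m-2}$ links are ever filled. The process therefore stops, and some link other than the first and last remains unfilled. Lemma 4, with $a$ at its gap, gives a model that reproduces all the data exactly. Thus $N\le Cm$.

Suppose the process stops with $|T|<c_12^m$. Then some data plane meets no $Q^+$ with $Q\in T$ of scale $M$. For $k=2$ this holds because such a cube would have $2^m$ ancestors. For $k\ge3$ it holds because each such $Q^+$ meets at most $L+1$ planes.

On that plane, Locality shows that the learner's model $g$ agrees with a bivariate element of $S_M$. Hence $|g|\le CK\varepsilon$ on every filled link and on the first square, and $|g-\gamma\ell|\le CK\varepsilon$ on the last square. Each remaining link is untouched, so $g$ agrees there with an element of $S_m$, and again $|g|\le CK\varepsilon$. This contradicts Lemma 3 at scale $M$.

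Therefore $|T|\ge c_12^m$ while $N\le Cm$, which gives $\mathrm{Det}(n)\ge2^{cn}$. For $k\ge3$ and given $\varepsilon$, take the largest even $m$ with $\varepsilon\le c2^{-2pm}$. Then $\rho(\varepsilon)\ge c2^m/m\ge\varepsilon^{-c'}$ for some $c'>0$.

#### 4. Randomized Rules

We use the random-halving adversary familiar from online covering. Let $m$ be a large multiple of $4$, let $\varepsilon\le c2^{-pm}$, and work in the plane where all coordinates after the second are zero.

Present $0$ on $E_{m,n}$ for $0\le n<2^{m-1}$. Put $J_1=[0,1/2]$, and let $J_{i+1}$ be a uniformly random half of $J_i$. In round $i=1,\dots,m/2$, present $0$ on the first square $H_{m,n}$ lying over $J_i$, and $\gamma\ell$ on the last. Lemma 4, with $a$ at the gap of an inner link over $J_{m/2}$, gives a model that reproduces all the data. Thus $N\le Cm$.

After round $i$, the network contains a cube $Q_i$ of scale $m$ such that the projection of $Q_i^+$ onto the first axis contains a point $\xi_i\in J_i$. Otherwise Locality and Lemma 3 give a contradiction. Choose $Q_i$ and $\xi_i$ using only the history so far.

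Call an odd $i\le m/2-2$ *successful* if $\operatorname{dist}(\xi_i,J_{i+2})\ge|J_i|/4$. At least one quarter of $J_i$ qualifies, so success has probability at least $1/4$.

If $i<i'$ are successful, then $|\xi_i-\xi_{i'}|\ge2^{-m/2}$. So $Q_i$ and $Q_{i'}$ have no common ancestor of scale above $m/2+\log_2L$. Consequently

$$\mathbb E|T|\ge\frac14\Bigl(\frac m4-1\Bigr)\Bigl(\frac m2-\log_2L\Bigr)\ge cm^2. \tag{3}$$

Some fixed choice of the intervals attains this expectation. This proves $\mathrm{Rand}(n)\ge cn^2$. Taking $m$ of order $\log(1/\varepsilon)$ proves the logarithmic lower bound in Theorem 3.

For independent sampling, note that all these streams have the same length. Draw the $t$-th entry with probability proportional to $\omega^t$. For small $\omega$ and a long enough sample, all indices occur, with their first occurrences in order, with probability at least $1/2$. The index sequence is independent of the $J_i$. Conditional on any such sequence, the proof of (3) is unchanged. ∎

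### C. Appendix 3: The Upper Bounds in Theorem 2

A network of size $N$ has no cube of scale $N$ or more. Adding whole scales until the data are fitted therefore gives size at most $C2^{kN}$.

For Algorithm 1 we use the harmonic-sum argument of randomized paging (Fiat *et al.*, 1991). There are at most $C^n$ networks of size at most $n$, since a network is encoded by listing which children of each cube it contains.

A network that ceases to fit never fits again. For the fixed stream, rank the networks by how long they fit, longest first. The $i$-th can be selected only if it precedes the first $i-1$ in the random order, which has probability $1/i$. Stage $n$ thus selects $O(n)$ networks in expectation, at total size $O(n^2)$. The last stage has $n<2N$, and summing over the stages gives $O(N^2)$. ∎

### D. Appendix 4: The Upper Bounds in Theorem 3

Here $\phi$ is a B-spline and $\kappa=15$, and constants do not depend on $K$. The leaves form a stopping-time decomposition of the kind used for data fitting by Fefferman and Klartag (2009).

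#### 1. Patching and Truncation

For leaves $R,R'$,

$$3R\cap3R'\ne\emptyset\quad\Longrightarrow\quad|j(R)-j(R')|\le1\ \text{ and }\ 3R'\subset15R. \tag{4}$$

Indeed, if $j(R')\ge j(R)+2$, the $15$-fold dilate of the parent of $R'$ lies in $15R$. That parent would then be good. The inclusion follows from the bound on the scales.

At each instant, give every leaf a closed box $\hat R$ with $R\subset\hat R\subset2R$. Enumerate the leaves, and put $F(x)=g_R(x)$ for the first $R$ with $x\in\hat R$. Then $F$ fits the data within $\varepsilon$.

For a constant $A$, call a cube $Q$ with $Q^+\cap X\ne\emptyset$ *active* if $3Q^+$ contains a data site and no $g\in S_{j(Q)}$ satisfies $|F-g|\le A\varepsilon$ on $3Q^+$. Parents of active cubes are active. Let $T$ consist of the active cubes and the required cubes of scale $0$; we show below that it is finite. The rule adjoins $T$ to its current network.

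To check the error, let $x$ be a data site. Let $j$ be the first scale having an inactive cube $Q$ with $x\in Q^+$. Some $g\in S_j$ satisfies $|F-g|\le A\varepsilon$ on $B(x,L2^{-j})\subset3Q^+$. Every finer cube $Q'$ with $x\in Q'^+$ has $3Q'^+$ inside this ball, and so is inactive.

Thus $F_T(x)$ equals $P_jF(x)$ plus boundedly many terms of scale $j$. Applying (1) to $F-g$ gives $|F_T(x)-g(x)|\le CA\varepsilon$. The data are therefore fitted within $K_0\varepsilon$, where $K_0=1+A+CA$.

To count the cubes, let $Q$ be active, let $x\in3Q^+$ be a data site, and let $R$ be the leaf defining $F(x)$. Lemma 1 counts, over all instants, the cubes with $j(Q)\le j(R)+r$. Call the others *deep*.

For a deep cube there are $z\in3Q^+$ and a leaf $R'$ defining $F(z)$ such that $h=g_{R'}-g_R$ has $|h(z)|>A\varepsilon$. If $r$ exceeds a suitable constant, (4) gives the following for both $V=R$ and $V=R'$:

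$$3Q^+\subset3V,\qquad h\in S_{j(V)+1},\qquad |h|\le2\text{ on }3V,\qquad |h|\le2\varepsilon\text{ at the data sites in }3V. \tag{5}$$

For $k\ge3$, take $\hat R=R$ and $A=3$. Markov's inequality gives

$$\varepsilon<|h(z)-h(x)|\le C2^{j(R)-j(Q)} .$$

So no cube is deep when $r=\log_2(1/\varepsilon)+C$. Lemma 1 then gives size at most $C\varepsilon^{-k}N$.

For $k=2$, we keep $r$ constant. Since different leaves define $F(x)$ and $F(z)$, the set $3Q^+$ meets $\partial\hat V$ for $V=R$ or $V=R'$. Charge $Q$ to that leaf, which lies in $\mathcal R$. It remains to choose the boxes so that each $V$ is charged with only $O(\log(1/\varepsilon))$ distinct cubes over all instants.

#### 2. Two Lemmas on Polynomials

The first lemma is in the spirit of the regular projection theorem of Mostowski (1985).

**Lemma 5.** *Let $q>0$ on $\mathbb R^2$ be a polynomial of degree at most $\nu$. There is a set $\Sigma\subset\mathbb C$, of size bounded in terms of $\nu$, with the following property. Let $a\in\mathbb R$ have distance at least $\delta$ from $\Sigma$, let $b\in[0,6]$, and let $0<\sigma\le1$. If $q(a,\cdot)$ has no complex zero within $\sigma$ of $b$, then $\max q\le2\min q$ on $B((a,b),c_2\sigma)$, where $c_2=c_2(\nu,\delta)>0$.*

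*Proof.* Regard $q(u,w)$ as a polynomial in $w$. Let $\Sigma$ consist of the zeros of its leading coefficient, of the discriminant of its square-free part, and of $q(\cdot,\beta)$ for $\beta=10,20,\dots,10(\nu+2)$. On the disc $|u-a|<\delta$, the roots $w_i(u)$ are holomorphic and omit all these values $\beta$.

Choose one $\beta$ with $|w_i(a)-\beta|\ge5$ for all $i$. By Montel's theorem, holomorphic functions omitting two fixed values are locally equicontinuous in the spherical metric. Hence $|w_i-\beta|\ge4$ on a disc about $a$ whose radius depends only on $\nu$ and $\delta$. By Cauchy's estimate, the functions $1/(\beta-w_i)$ are uniformly Lipschitz on the disc of half that radius. Now write

$$q(u,w)=q(u,\beta)\prod_i\Bigl(1-\frac{\beta-w}{\beta-w_i(u)}\Bigr).$$

Each factor in the product is uniformly Lipschitz near $(a,b)$, and its modulus at that point is at least $\sigma/(1+\beta)$. Also, $q(\cdot,\beta)$ has no zero within $\delta$ of $a$. Every factor thus changes by a relative amount $O(c_2)$ on the ball, and a small $c_2$ suffices. ∎

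**Lemma 6.** *Let $q_0,\dots,q_n$ be positive polynomials on $\mathbb R$ of bounded degree, with $1/2\le q_{i+1}/q_i\le2$ and $|q_0'/q_0|\le C$ on $[0,6]$. For fixed $\lambda$, only $O(n+1)$ dyadic intervals $I\subset[0,6]$ lie within $\lambda|I|$ of a complex zero of some $q_i$.*

*Proof.* Put $\mu=\max_i|q_i'/q_i|$. Each function $\log(q_{i+1}/q_i)$ is bounded and has boundedly many monotone pieces. Telescoping gives $\int_0^6\mu\le C(n+1)$.

If $q_i$ has a zero within $\lambda|I|$ of $I$, integration from that zero and equivalence of norms on polynomials give $\max_Iq_i\le C|I|\max_I|q_i'|$. By Markov's inequality, $|q_i'|$ is at least half its maximum on a subinterval of length $c|I|$. On that subinterval, $\mu\ge c/|I|$.

The number of such intervals of length $s$ is therefore at most $Cs^{-1}|\{w\in[0,6]:\mu(w)\ge c/s\}|$. Summing over dyadic $s$ gives at most $C\int_0^6\mu$. ∎

#### 3. Choice of the Boxes

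Fix a leaf $V$ with $3V\cap X\ne\emptyset$; for the other leaves take $\hat V=V$. Rescale $3V$ to $[0,6]^2$, so that $S_{j(V)+1}$ becomes $S_0$. Let $v(x)\in\mathbb R^D$ list the B-splines that are not identically zero on this square.

We summarize the data sites with the ellipsoid update used by Khachiyan (1996). Start with $M_0=\varepsilon^2I$ and put $p_i(x)=v(x)^{\mathsf T}M_i^{-1}v(x)$. Whenever a stored data site $x$ in the square has $p_i(x)>4D$, set

$$M_{i+1}=(1-\alpha)M_i+\alpha\,v(x)v(x)^{\mathsf T},\qquad \alpha=1/p_i(x).$$

Then $\frac12M_i\preceq M_{i+1}\preceq2M_i$. The determinant is multiplied by $(1-\alpha)^{D-1}(2-\alpha)\ge5/4$, while the trace stays at most $D$. There are thus only $O(\log(1/\varepsilon))$ updates in the whole life of $V$.

On each of the $36$ unit squares, $p_i$ is a polynomial of bounded degree. Extend these pieces to $\mathbb R^2$. They remain positive, because the extended coordinates of $v$ still sum to $1$. Corresponding pieces of $p_{i+1}$ and $p_i$ have ratio in $[1/2,2]$. The pieces of $p_0$ have logarithmic derivatives bounded on $[0,6]^2$, independently of $\varepsilon$.

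Fix a large constant number of equally spaced positions in each of $[1,2]$ and $[4,5]$, and let $2\delta$ be their spacing. With enough positions, each of the two intervals contains one at distance at least $\delta$ from all $36$ sets $\Sigma$ of the current $p_i$. Place the vertical sides of $\hat V$ at such positions. Place the horizontal sides in the same way, with the variables exchanged.

Now let $Q$ be charged to $V$, with $x,z,h$ as in (5), and write $h=\mathbf c^{\mathsf T}v$. By (5), $|\mathbf c|\le C$. The matrix $M_i$ is a convex combination of $\varepsilon^2I$ and matrices $vv^{\mathsf T}$ at data sites, so $\mathbf c^{\mathsf T}M_i\mathbf c\le C_1\varepsilon^2$. The Cauchy–Schwarz inequality gives

$$A^2\varepsilon^2<h(z)^2\le C_1\varepsilon^2p_i(z).$$

Choose $A^2=16DC_1$. Then $p_i(z)>16D\ge4p_i(x)$.

For large $r$, the rescaled square $3Q^+$ has side below $1$. The unit squares containing $x$ and $z$ then share a point of $3Q^+$. Since $p_i$ is continuous, one of these two pieces has $\max/\min>2$ on $3Q^+$.

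Say $3Q^+$ meets a vertical side of $\hat V$ at $(a,b)$; the horizontal case is symmetric. Let $I\ni b$ be a dyadic interval whose length is the rescaled side of $Q$. Fix $r$ so large that $\sigma=3L|I|/c_2\le1$. By Lemma 5, the restriction of that piece to the line $x_1=a$ has a complex zero within $\sigma$ of $b$.

There are boundedly many choices of line and piece. For each choice, Lemma 6 allows only $O(\log(1/\varepsilon))$ intervals $I$ over all updates, and each interval accounts for boundedly many cubes $Q$. Summing over $V\in\mathcal R$ gives size at most $CN\log(1/\varepsilon)$. ∎
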